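# Beyond the Clique Bound: The Number of Colors for Probing with a Lattice Displacement

Claude

*Autonomous unpublished manuscript*

## Abstract

Probing for the trace of a displaced matrix inverse requires a lattice coloring in which each node differs from all other nodes within distance $k$ of its two shifts by $\pm p$ along an axis. On $\mathbb Z^d$, Switzer, Stathopoulos, Romero, Laeuchli and Orginos found the minimum number of colors for $p\ge k$ and gave a clique lower bound for $p<k$.

We study the range $1\le p<k$, $d\ge2$, and show that the clique bound is attained exactly when $k=p+1$, or when $d=2$ and $k-p$ is odd. In all other cases we prove a larger bound. For fixed $d\ge3$ and $k\to\infty$ with $p/k$ tending to a limit in $(0,1)$, the gain is a constant factor. With matching constructions, we determine the minimum number of colors for $d=2$, for $k\le p+3$ in every dimension, and for $d=3$ when $k\le 3p+1$ and $k-p$ is odd. For $d=3$, $k\le3p+1$ and $k-p$ even, we determine it within a factor $1+1/(2p+1)$.

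## 1 Introduction

The trace of the inverse of a large sparse matrix $A$ is usually estimated by averaging quadratic forms $z^TA^{-1}z$ over random vectors [9]. Probing reduces the variance by restricting each vector to one color class of a graph coloring [12, 14]. Every color costs a linear solve, so it matters how few colors suffice.

Disconnected diagrams in lattice quantum chromodynamics (LQCD) call for the trace of $PA^{-1}$, where $P$ shifts the lattice by $p$ steps along an axis. Switzer et al. [13] introduced the appropriate distance-$k$ coloring for this problem. On the infinite lattice they found the optimal number of colors for $p\ge k$. For $p<k$ they bounded it from below by the size of an explicit clique. Their greedy colorings often use several times that many colors, which leaves open where the optimum lies.

Much more is known for $p=0$. The planar problem was solved by Blaum, Bruck and Vardy [2]; see also [5]. In higher dimensions, attaining the clique bound for even $k$ requires a perfect Lee code. The Golomb–Welch conjecture [6] restricts such codes, and a recent preprint of Chen, Huang and Luo [3] gives a proof of it. Economical undisplaced colorings for LQCD are studied in [10]. These works do not treat displaced neighborhoods, and we know of no improvement of the bound in [13] for $p\ge1$.

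In this paper we improve that bound for every $p\ge1$ and every $d,k$ at which it is not already optimal. We regard a color class as a packing and measure the gaps between its nodes along lines parallel to the displacement. An unusually short gap forces several long gaps on nearby lines. Averaging this tradeoff gives lower bounds for all colorings, periodic or not. In the ranges listed in the abstract, the bounds are attained by stacking Lee codes in layers.

Section 2 fixes notation and recalls the clique bound. Section 3 states the new bounds and the optimal colorings. Section 4 evaluates them in four dimensions, and Section 5 lists what remains open.

## 2 Background

Throughout, $d\ge2$ and $1\le p<k$ are integers. For vectors, $|\cdot|$ is the $L_1$ norm, and $c_+=\max(c,0)$. We set
$$n=d-1,\qquad r=k-p,\qquad \beta=\lfloor r/2\rfloor,\qquad \theta=r/2-\beta,\qquad H=2p+\beta+1 .$$

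### 2.1 Displaced Neighborhoods

Write a node as $x=(t,y)\in\mathbb Z\times\mathbb Z^n$, and call $t$ its height. Two distinct nodes are neighbors if their difference lies within distance $k$ of $(p,0)$ or $(-p,0)$. Equivalently, distinct nodes $(t,y)$ and $(t',y')$ may share a color if and only if
$$|y-y'|\ge r+1+|t-t'|\qquad\text{or}\qquad |t-t'|+|y-y'|\ge 2p+r+1. \tag{1}$$
We denote the minimum number of colors by $\operatorname{col}(d,p,k)$.

### 2.2 The Clique Bound

Let $U=\mathbb Z^n+(\theta,0,\dots,0)$ and $S_j=\{u\in U:|u|=j+\theta\}$. Let $s_j$ be the size of $S_j$, with $s_j=0$ for $j<0$. Then
$$\sum_j s_jz^j=\Big(\frac{1+z}{1-z}\Big)^{n-1}\cdot\begin{cases}(1+z)/(1-z)& r\text{ even},\\ 2/(1-z)& r\text{ odd}.\end{cases} \tag{2}$$
Put $W_e=s_0+\dots+s_{e-1}$, with $W_0=0$, and $V=W_{\beta+1}$.

Let $C_d=\{(t,y)\in\mathbb Z^d:|t|+|y|\le p+\beta,\ |y|\le\beta\}$. The bound of [13, Theorems 3.4 and 3.5] is $\#C_d$ for even $r$ and $\#C_d+\#C_{d-1}$ for odd $r$. Counting the heights above each $y$ shows that in both cases it equals
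$$L=\sum_{j=0}^{\beta}s_j\,(H+\beta-2j). \tag{3}$$

## 3 Optimal Coloring with Displacements

All proofs are in Appendix A.

### 3.1 Lower Bounds on the Number of Colors

The first bound has no restriction on the ratio $k/p$. For integers $e\ge0$ let
$$Q(e)=\sum_{i=1}^{p}(2p+1-2i)\,s_{e-i},$$
and interpolate $Q$ linearly between integers.

**Theorem 3.1.** *Let $d\ge3$ and $k\ge p+2$. For every real $\tau\ge0$,*
$$\operatorname{col}(d,p,k)\ge\min\{L+Q(\tau),\ V(H-\tau)\}.$$
*In particular, $\operatorname{col}(d,p,k)>L$. If $d$ is fixed, $k\to\infty$ and $p/k$ tends to a limit in $(0,1)$, then $\liminf \operatorname{col}(d,p,k)/L>1$.*

The second bound is the one that yields exact values. For $e=0,\dots,\beta$ let
$$\Phi(e)=(V+W_e)(H-e),\qquad E(e)=\sum_{i=0}^{e-1}s_i\,(2e+\beta-2p-1-2i)_+ .$$
The term $E$ vanishes identically if $3\beta\le2p+1$.

**Theorem 3.2.** *Let $d\ge3$ and $k\le5p+3$. Then*
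$$\operatorname{col}(d,p,k)\ge\min_{0\le e\le\beta}\big(\Phi(e)-E(e)\big).$$

### 3.2 Layered Colorings

The following construction explains the form of $\Phi$.

**Theorem 3.3.** *Let $0\le e\le p$ be an integer. Let $\Lambda\subseteq\mathbb Z^n$ be a sublattice of finite index $I$ and minimum distance at least $r+1$. Suppose some $v\in\mathbb Z^n$ has distance at least $\lceil r/2\rceil+e$ from $\Lambda$; such a $v$ always exists if $e=0$. Then the cosets of the lattice generated by $\{0\}\times\Lambda$ and $(H-e,v)$ form a valid coloring with $I(H-e)$ colors.*

A layer without holes uses $V$ sites per node, and such layers can be placed $H$ apart. To bring them $e$ steps closer, each node needs a hole of at least $W_e$ sites in the next layer. Theorem 3.2 says that when $E$ vanishes, no coloring of any shape beats the best of these tradeoffs.

### 3.3 Exact Values

**Theorem 3.4.** *In two dimensions,*
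$$\operatorname{col}(2,p,k)=\begin{cases}L& k-p\text{ odd},\\ L+\min\{\beta,\,2p-1\}& k-p\text{ even}.\end{cases}$$

**Theorem 3.5.** *For every $d\ge3$,*
$$\begin{aligned}
\operatorname{col}(d,p,p+1)&=4p+2,\\
\operatorname{col}(d,p,p+2)&=\min\{(2d-1)(2p+2),\ 2d(2p+1)\},\\
\operatorname{col}(d,p,p+3)&=\min\{(4d-4)(2p+2),\ (4d-2)(2p+1)\}.
\end{aligned}$$

Theorems 3.1, 3.4 and 3.5 together settle when the clique bound is optimal.

**Corollary 3.6.** *For $d\ge2$ and $1\le p<k$, we have $\operatorname{col}(d,p,k)=L$ if and only if $k=p+1$, or $d=2$ and $k-p$ is odd.*

In three dimensions, $k-p$ can grow in proportion to $p$. Here the layers come from the classical Pythagorean tiling by squares of two sizes, with the small squares serving as holes. Layers with vacant squares also occur in a packing of pyramids described in [1].

**Theorem 3.7.** *Let $d=3$ and $k\le3p+1$, and put $\Phi_*=\min_{0\le e\le\beta}\Phi(e)$.*

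*(a) If $k-p$ is odd, then*
$$\operatorname{col}(3,p,k)=\Phi_*=\min_{0\le e\le\beta}2\big((\beta+1)^2+e^2\big)(2p+\beta+1-e).$$

*(b) If $k-p$ is even, then*
$$\Phi_*\le\operatorname{col}(3,p,k)\le\Phi_*+V\le\Big(1+\frac1{2p+1}\Big)\Phi_* .$$
*If in addition $4p\ge\beta^2-\beta+3$, then $\operatorname{col}(3,p,k)=\Phi_*$.*

For example, let $k=3p\to\infty$. Then $L/p^3\to16/3$, while $\operatorname{col}(3,p,k)/p^3$ tends to the minimum of $2(1+\varepsilon^2)(3-\varepsilon)$ on $[0,1]$. The ratio of the optimum to the clique bound therefore tends to $(9-\sqrt6)/6\approx1.092$.

### 3.4 Tiles

A valid coloring of a torus whose sides all exceed $k+p$ lifts to $\mathbb Z^d$, so the lower bounds hold on such tori. A coloring from Theorem 3.3 descends to any torus whose periods belong to its lattice. This includes tori whose sides are multiples of the number of colors. Other tile sizes may need more colors.

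## 4 Number of Colors in Four Dimensions

For $d=4$, Theorem 3.5 covers $k\le p+3$. For the next two distances we use three-dimensional lattices with known parameters; see [2, 4].

For $r=4$, let $\Lambda$ be the kernel of $y_1+5y_2+8y_3 \pmod{27}$. The 25 vectors of norm at most 2 take distinct values and miss $\pm12$. Theorem 3.3 applies with $e=1$ and gives $27(2p+2)$ colors.

For $r=5$, use the kernel of $y_1+7y_2+11y_3\pmod{38}$. Its vectors have even norm, and the 19 vectors of norm 0 or 2 take distinct values. Its minimum distance is thus at least 6, which gives $38(2p+3)$ colors. For $p\ge9$ this is optimal, because $E=0$ and the other two values of $\Phi$ are $40(2p+2)$ and $50(2p+1)$.

| $p$ | $k=p+2$ | $k=p+3$ | $k=p+4$ | $k=p+5$ |
|---|---|---|---|---|
| 1 | 23 / **24** | 40 / **42** | 91 / 94–108 | 142 / 146–190 |
| 2 | 37 / **40** | 64 / **70** | 141 / 156–162 | 218 / 240–266 |
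| 3 | 51 / **56** | 88 / **96** | 191 / 208–216 | 294 / 320–342 |
| 4 | 65 / **70** | 112 / **120** | 241 / 260–270 | 370 / 400–418 |
| 5 | 79 / **84** | 136 / **144** | 291 / 312–324 | 446 / 480–494 |
| 6 | 93 / **98** | 160 / **168** | 341 / 364–378 | |
| 7 | 107 / **112** | 184 / **192** | | |
| 8 | 121 / **126** | | | |

*Table 1. For $k\le10$, the clique bound (3), followed by the exact value of $\operatorname{col}(4,p,k)$ in bold or an interval containing it. The bounds 94 and 146 use Theorem 3.1 with $\tau=5/4$ and $\tau=7/6$. The other new lower bounds use Theorem 3.2.*

For $(p,k)=(6,10)$, the bounds in [13] were 341 and 1954, and they are now 364 and 378. The count 1954 was obtained on a $32^4$ tile, so it includes the cost of that periodicity.

## 5 Conclusion

We have determined when the clique bound for a nonzero axial displacement is attained, and improved it in every other case. The new bounds are exact in two dimensions, for $k\le p+3$, and for odd $k-p$ in three dimensions when $k\le3p+1$.

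A formula for all parameters remains open. Natural next cases are the gap in Theorem 3.7(b) and the case $d=4$, $k=p+4$. For LQCD it would also be useful to know the optimum on tiles whose sides are powers of two.

## Appendix A

### Averaging over links

Suppose $\mathbb Z^d$ has a valid coloring with $N$ colors. Let $X_0$ be a largest color class in $\{1,\dots,M'\}^d$. Put $M=M'+k+p$ and $X=X_0+M\mathbb Z^d$. No two nodes of $X$ are neighbors, and
$$\mu:=M^d/\#X_0\le N(M/M')^d .$$
Since $M'$ is arbitrary, it suffices to prove each lower bound for $\mu$.

For $u\in U$, the *column* $u$ consists of the nodes $(t,y)\in X$ with $|u-y|\le r/2$. Two distinct nodes of a column have $|y-y'|\le r$. They therefore satisfy the second alternative in (1) and have different heights.

A *link* from $x=(t,y)$ to $x'=(t',y')$ is a triple $(x,u,x')$ such that $x$ and $x'$ are consecutive by height in column $u$. It may point up or down. We attach to it the integers
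$$\ell=|t-t'|,\qquad a=|u-y|-\theta,\qquad b=|u-y'|-\theta,\qquad \sigma=\ell+a+b-H-\beta .$$
Here $0\le a,b\le\beta$. Since $|y-y'|\le a+b+2\theta$, (1) gives
$$\sigma\ge0,\qquad\text{and hence}\qquad \ell\ge H-a. \tag{4}$$

For a function $f$ of $(\ell,a,b)$, let $\langle f\rangle$ be its sum over all links starting in $X_0$, divided by $2\,\#X_0$. These links represent each class of links modulo $M\mathbb Z^d$ exactly once. Reversal permutes the classes and exchanges $a$ with $b$. Thus $\langle f\rangle=0$ if $f$ is antisymmetric in $a$ and $b$. This is the usual mass-transport principle, also used for Lee tilings in [3].

There are $M^n$ classes of columns. In each nonempty column, the upward lengths $\ell$ add up to $M$ over one period. Also, for $0\le j\le\beta$, every node starts $s_j$ links with $a=j$ in each direction. Using $\langle a\rangle=\langle b\rangle$ and (3), we obtain
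$$\mu\ge\langle\ell\rangle=L+\langle\sigma\rangle. \tag{5}$$
With (4), this already recovers the clique bound.

**Lemma A.1.** *Consider two links from the same node in the same direction, in columns $u\ne u'$, with data $(\ell,a,b)$ and $(\ell',a',b')$. If $\ell-\ell'\ge|u-u'|$, then*
$$\ell+b\ge\ell'+H-|u-u'|.$$

*Proof.* The two end nodes differ in height by $\ell-\ell'>0$. The distance $\Delta$ between their last $n$ coordinates satisfies
$$\Delta\le b+\beta+2\theta+|u-u'|\le r+\ell-\ell'.$$
So the first alternative in (1) fails. The second gives $\ell-\ell'\ge2p+r+1-\Delta\ge H-b-|u-u'|$. $\square$

A *ray* is a sequence $u_0,\dots,u_\beta$ with $u_j\in S_j$ and $|u_{j+1}-u_j|=1$. It satisfies $|u_j-u_i|=|j-i|$. Fix a node $(t,y)\in X$, a direction and a ray. Let $\ell_j,b_j,\sigma_j$ be the data of the link from that node, in that direction, in column $y+u_j$. This link has $a=j$. Define
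$$D_j=H-\ell_j,\qquad e=\max\{0,D_0,\dots,D_\beta\}.$$
We call $e$ the *depth*. By (4), $D_j\le j$, so $e\le\beta$.

**Lemma A.2.** *There are indices $i_0<\dots<i_{e-1}<\beta$ such that, for $0\le\lambda<e$,*
$$i_\lambda\ge\lambda\qquad\text{and}\qquad \ell_{i_\lambda}+b_{i_\lambda}\ge2(H-e)+\lambda .$$

*Proof.* Set $i_\lambda=\lambda+\min\{j-D_j: D_j>\lambda\}$. The minimum is nonnegative and nondecreasing in $\lambda$. Hence $i_\lambda\ge\lambda$, and the indices increase strictly.

Let $j$ attain the minimum and write $i=i_\lambda$. Then $j-i=D_j-\lambda>0$, so $i<\beta$. We have $D_i\le\lambda$, since otherwise $i-D_i<i-\lambda=j-D_j$ would contradict minimality. Therefore $\ell_i-\ell_j=D_j-D_i\ge j-i$. Lemma A.1 now gives
$$\ell_i+b_i\ge(H-D_j)+H-(D_j-\lambda)\ge2(H-e)+\lambda.\qquad\square$$

The next lemma is an instance of the product theorem for normalized matching of Harper [7] and of Hsieh and Kleitman [8]. We include a direct proof.

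**Lemma A.3.** *There is a random ray such that $u_j$ is uniform on $S_j$ for every $j$.*

*Proof.* For $n=1$ take $u_j=\epsilon(j+\theta)$, where $\epsilon$ is a uniform sign. For $n>1$ we use induction, with primes referring to dimension $n-1$.

A convolution of nonnegative log-concave sequences without internal zeros is again such a sequence [11]. By (2), the series $\sum_iW'_{i+1}z^i$ is a constant times a product of factors $1+z$ and $1/(1-z)$. Hence $W'_{i+1}/W'_i$ is nonincreasing for $i\ge1$. Also $s_j=W'_j+W'_{j+1}$.

Let $F_j(i)$ be the probability that the first $n-1$ coordinates of a uniform point of $S_j$ lie in $S'_0\cup\dots\cup S'_i$. It equals $2W'_{i+1}/s_j$ for $0\le i<j$, and 1 for $i\ge j$. For $0\le i<j$,
$$1\le s_{j+1}/s_j\le W'_{j+1}/W'_j\le W'_{i+2}/W'_{i+1}.$$
It follows that $F_{j+1}(i)\le F_j(i)\le F_{j+1}(i+1)$ for all $i\ge0$.

Choose independently a random ray $(u'_i)$ in dimension $n-1$, a uniform sign $\epsilon$, and a uniform $\omega\in(0,1)$. Let $I_j=\min\{i\ge0:F_j(i)\ge\omega\}$. Then $I_{j+1}-I_j\in\{0,1\}$, so $u_j=(u'_{I_j},\epsilon(j-I_j))$ is a ray. By construction, $u_j$ is uniform on $S_j$. $\square$

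Now choose independently a uniform node of $X_0$, a uniform direction, and a ray as in Lemma A.3. If $f_j$ is the value of $f$ on the $j$th link, then
$$\langle f\rangle=\mathbb E\sum_{j=0}^\beta s_jf_j. \tag{6}$$

Finally, if $d\ge3$, multiplying (2) by $(1-z)^2$ leaves nonnegative coefficients. So $(s_j)_{j\in\mathbb Z}$ is convex. Since $s_{-1}=0$, this implies that
$$s_j/(j+1)\ \text{ is nondecreasing for }j\ge0. \tag{7}$$

### Proof of Theorem 3.1

Consider a ray of depth $e$. Lemma A.2 gives
$$\sigma_{i_\lambda}\ge2(H-e)+2\lambda-H-\beta=2p+1-2(e-\lambda).$$
All $\sigma_j$ are nonnegative, and $s_{i_\lambda}\ge s_\lambda$. Keeping only the terms with $e-\lambda\le p$, we get $\sum_js_j\sigma_j\ge Q(e)$. By the definition of depth, we also have $\sum_js_j\ell_j\ge V(H-e)$.

The function $Q$ is convex and nondecreasing because $(s_j)$ is. Put $\bar e=\mathbb Ee$. By (5), (6) and Jensen's inequality,
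$$\mu\ge L+Q(\bar e)\qquad\text{and}\qquad\mu\ge V(H-\bar e).$$
The first inequality proves the bound if $\bar e\ge\tau$, and the second proves it if $\bar e\le\tau$.

Since $\beta\ge1$ and $s_0<s_1<\cdots$, we have $VH-L=\sum_{j=0}^\beta s_j(2j-\beta)>0$. Moreover, $Q(\tau)=(2p-1)s_0\tau$ on $[0,1]$. A small $\tau>0$ therefore gives $\operatorname{col}(d,p,k)>L$.

For the last claim, (2) gives $s_j\sim c_nj^{n-1}$ with $c_n>0$. So $L$ and $\beta V$ have order $k^d$, and
$$VH-L\sim\frac{n-1}{n+1}\,\beta V\ge\frac{\beta V}3.$$
Take $\tau=\lfloor\beta/4\rfloor$. Then $V(H-\tau)-L\ge(\frac1{12}-o(1))\beta V$. The terms with $i\le\min(p,\tau)/2$ show that $Q(\tau)$ is also at least a positive constant times $k^d$. $\square$

### Proof of Theorem 3.2

We transfer part of the length of each long link to or from its reverse. Define
$$g=\ell+\operatorname{sgn}(b-a)\min\{|b-a|,\ (\ell-H)_+\}.$$
The added term is antisymmetric in $a$ and $b$, so $\langle g\rangle=\langle\ell\rangle\le\mu$. From the definition,
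$$g\ge\min\{\ell,H\}\qquad\text{and}\qquad g\ge\min\{\ell+b-a,\ 2\ell-H\}. \tag{8}$$

Fix a ray of depth $e$ and put $h=H-e$. The hypothesis $k\le5p+3$ gives $h\ge2p+1\ge\beta$. By the first part of (8), $g_j\ge h$ for all $j$.

Let $i=i_\lambda$ and $q_\lambda=2e+\beta-2p-1-2\lambda$. Lemma A.2 and $b_i\le\beta$ yield
$$\ell_i+b_i-i-h\ge h-(i-\lambda),\qquad 2\ell_i-H-h\ge h-q_\lambda .$$
By the second part of (8), at least one of the following cases holds.

(a) $g_i-h\ge h-(i-\lambda)$. Since $\lambda\le i<\beta\le h$,
$$(i+1)\big(h-(i-\lambda)\big)-(\lambda+1)h=(i-\lambda)(h-i-1)\ge0 .$$
With (7), this gives $s_i(g_i-h)\ge s_\lambda h$.

(b) $g_i-h\ge h-q_\lambda$. Since $g_i-h\ge0$ and $s_i\ge s_\lambda$, we get $s_i(g_i-h)\ge s_\lambda(h-q_\lambda)$.

The indices $i_\lambda$ are distinct, so
$$\sum_{j=0}^\beta s_jg_j\ge Vh+\sum_{\lambda=0}^{e-1}s_\lambda\big(h-(q_\lambda)_+\big)=\Phi(e)-E(e).$$
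Averaging with (6) completes the proof. $\square$

### Proof of Theorem 3.3

Put $h=H-e$. The lattice has index $Ih$, and we check (1) for its nonzero vectors $(t,y)$.

- If $t=0$, then $|y|\ge r+1$.
- If $|t|=h$, then $|t|+|y|\ge H+\lceil r/2\rceil=2p+r+1$.
- Otherwise $|t|\ge2h\ge2p+2\beta+2\ge2p+r+1$.

For $e=0$, take any $v$ of norm $\lceil r/2\rceil$. Its distance from each nonzero point of $\Lambda$ is at least $r+1-\lceil r/2\rceil\ge\lceil r/2\rceil$. $\square$

### Proof of Theorem 3.4

If $r$ is odd, then $L=(r+1)H$. Theorem 3.3 attains this with $\Lambda=(r+1)\mathbb Z$ and $e=0$.

Let $r=2\beta$. The same choice uses $(2\beta+1)H=L+\beta$ colors. The choice $\Lambda=(2\beta+2)\mathbb Z$, $v=\beta+1$, $e=1$ uses $(2\beta+2)(H-1)=L+2p-1$ colors.

For the lower bound, fix a direction and a node of $X$, translated to the origin. Its links lie in the columns $u=-\beta,\dots,\beta$. By (5), it suffices to show that $\sum_u\sigma_u\ge\min\{\beta,2p-1\}$.

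(a) Suppose $\ell_u>\ell_{u'}$ for two adjacent columns. Lemma A.1 gives $\ell_u+b_u\ge\ell_{u'}+H-1$. Hence $\sigma_u-\sigma_{u'}\ge H-2-\beta=2p-1$, and the claim follows from (4).

(b) Otherwise all $\ell_u$ equal $\ell_0$, and $\ell_0\ge H$ by (4). Let $(t,y_u)$ be the end node in column $u$. For adjacent columns, $|y_u-y_{u'}|\le r+1$, so by (1) this distance is $0$ or $r+1$. All $y_u$ are thus congruent modulo $2\beta+1$, and $u-y_u$ runs once through $-\beta,\dots,\beta$. Consequently
$$\sum_u\sigma_u\ge\sum_u(|u|+b_u-\beta)=2\beta(\beta+1)-\beta(2\beta+1)=\beta.\qquad\square$$

### Proof of Theorem 3.5

Here $\beta\le1$, so $E=0$. For $r=1$ we have $V=2$. For $r=2$ we have $V=2n+1$ and $W_1=1$. For $r=3$ we have $V=4n$ and $W_1=2$. Theorem 3.2 gives the three lower bounds.

For the upper bounds we apply Theorem 3.3. The layers used with $e=0$ are the known perfect and diameter perfect Lee codes [4, 6].

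For $r=1$, let $\Lambda$ consist of the vectors with even coordinate sum, and take $e=0$.

For $r=2$, let $\Lambda$ be the kernel of $\sum_{i=1}^n iy_i$ modulo $I\in\{2n+1,2n+2\}$. The residues $0,\pm1,\dots,\pm n$ are distinct, so the minimum distance is at least 3. For $I=2n+1$ take $e=0$. For $I=2n+2$, a vector with residue $n+1$ has distance at least 2 from $\Lambda$, so we may take $e=1$.

For $r=3$, let $\Lambda$ be the kernel of $\sum_{i=1}^n(2i-1)y_i$ modulo $I\in\{4n,4n+2\}$. Its vectors have even norm, and the $2n$ residues $\pm(2i-1)$ are distinct. So the minimum distance is at least 4. For $I=4n$ take $e=0$. For $I=4n+2$, the distance from $\Lambda$ of a vector with residue $2n+1$ is odd and is not 1, so we may take $e=1$. $\square$

### Proof of Theorem 3.7

The hypothesis means that $\beta\le p$. For odd $r$ we have $s_j=4j+2$ and $W_e=2e^2$. For even $r$ we have $s_j=4j$ for $j\ge1$, and $W_e=2e^2-2e+1$ for $e\ge1$.

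*Lower bound.* By Theorem 3.2, it suffices to show that $\Phi-E$ cannot be minimized at an $e$ with $E(e)>0$. For such an $e$, put $q=2e+\beta-2p-1$ and $s=s_{e-1}$. Then
$$1\le q\le2e-\beta-1\le e-1 .$$
Thus $e\ge2$, $s\ge4$ and $\beta\le2e-2$. For either parity it follows that $V\le(\beta+1)s+1$.

By (7), $W_f\le f(f+1)s/(2e)$ for $f\le e$. In particular, $W_{e-1}\le(e-1)s/2$. Taking $f=\lceil q/2\rceil\le e/2$ gives
$$E(e)-E(e-1)\le2W_f\le(e+2)s/4 .$$
Finally, $\Phi(e)-\Phi(e-1)=s(H-e)-V-W_{e-1}$, and $H-e-(\beta+1)=2p-e\ge e$. Combining these estimates,
$$(\Phi-E)(e)-(\Phi-E)(e-1)\ge s\Big(e-\frac{e-1}2-\frac{e+2}4\Big)-1=\frac{se}4-1>0 .$$
Hence $\operatorname{col}(3,p,k)\ge\Phi_*$.

*Layers.* The map $y\mapsto(y_1+y_2,y_1-y_2)$ identifies $\mathbb Z^2$ with the integer pairs of equal parity, and turns the $L_1$ norm into the maximum norm. We work in these coordinates.

Put $R=r+1$, and let $0\le c\le c'$ be integers with the parity of $R$. Let $\Lambda$ be generated by $(R,c')$ and $(c,-R)$. Its index in the original lattice is $(R^2+cc')/2$.

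Consider the combination $(Ri+cj,\ c'i-Rj)$. If $ij\ge0$, its first coordinate has absolute value $R|i|+c|j|$. If $ij\le0$, its second has absolute value $c'|i|+R|j|$. Taking integers $i,j$ shows that $\Lambda$ has minimum distance at least $R$. Taking $i,j\in\mathbb Z+\frac12$ shows that the half-sum $v$ of the generators has distance at least $(R+c)/2$ from $\Lambda$.

*Part (a).* For $0\le e\le\beta$ take $c=c'=2e$. Then $v=(\beta+1+e,\ e-\beta-1)$ has coordinates of equal parity, and the index is $V+W_e$. Theorem 3.3 gives $\Phi(e)$ colors.

*Part (b).* For $e=0$, the choice $c=c'=1$ has index $V$ and gives $\Phi(0)$ colors. For $1\le e\le\beta$, take $c=2e-1$ and $c'=2e+1$. Then $v=(\beta+e,\ e-\beta)$ has coordinates of equal parity, and the index is $V+W_e+2(e-1)$. Theorem 3.3 gives $\Phi(e)+2(e-1)(H-e)$ colors. This equals $\Phi_*$ if $e=1$ is a minimizer.

For $e\ge2$,
$$\Phi(e)-\Phi(1)=(e-1)\big(2e(H-e)-V-1\big). \tag{9}$$
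A minimizer $e\ge2$ therefore has $2e(H-e)\le V+1$, and so $2(e-1)(H-e)\le V$. This proves $\operatorname{col}(3,p,k)\le\Phi_*+V$. The relative bound follows from $\Phi_*\ge(2p+1)V$.

Lastly, the condition $4p\ge\beta^2-\beta+3$ is equivalent to $4(H-2)\ge V+1$. Since $e(H-e)$ increases for $e\le\beta$, it makes (9) nonnegative for all $2\le e\le\beta$. The minimum is then attained at $e=0$ or $e=1$. $\square$
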